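# Limits to Variance Reduction for the Inverse Probability of Treatment Weighted Kaplan–Meier Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the propensity score lowers the asymptotic variance of the weighted Kaplan–Meier estimator. We determine how far it can do so along the whole curve, for a correct logistic model with $d$ covariates and independent censoring. In a randomized trial with no treatment effect and maximum likelihood weights, the variance ratio averaged over all failure times is at least $1/(d+1)$, and this is attained. For arbitrary confounding and treatment effects, we give lower bounds on the largest variance and on the width of simultaneous confidence bands. They hold for every asymptotically linear fit, and their constants are sharp as $d\to\infty$. In the extremal studies, where baseline data determine the failure time, a nonlinear balancing fit gives bands that are narrower by a factor of order $\sqrt{\log d}$, and no root-$n$ fit improves on that order.

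## Introduction

Zhang, Shao and Ye [1] (henceforth ZSY) studied the inverse probability of treatment weighted (IPTW) Kaplan–Meier (KM) estimator of Xie and Liu [2] with weights from a fitted logistic model. Their variance formula accounts for the precision gained by fitting the model, and in their simulations this gain grows with the prognostic strength of the covariates. We ask how large the gain can be.

At a single time point the answer is known. Fitting the model projects the influence function off the model's scores [3], and one suitably chosen extra covariate removes as much variance as any number of them could [4]. The reduction factor is then unbounded. For uncensored outcomes, series models of growing dimension are efficient for means [5] and for distribution functions [6]. More recently, Xu et al. [7] recast the IPTW KM estimator as an augmented estimator and studied calibrated fits. We know of no earlier bound on what a model of given size can do for a whole curve.

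Such a bound exists because one set of weights must serve all times. The error of the curve contains a Brownian component, whereas the correction term in Lemma 1 of ZSY has rank at most $d+1$. For a correct model and independent censoring, we draw three consequences for the difference between two curves.

1. With no treatment effect and an asymptotically linear fit, the variance relative to an unadjusted, uncensored 1:1 trial averages at least $1/(d+1)$ over the whole curve. We also find the exact floor for shorter follow-up (Theorem 1).
2. For any treatment effect and any asymptotically linear fit, the largest variance is at least of order $1/(nd)$. Bands with a deterministic limiting shape need a width of order at least $\sqrt{\log d/(nd)}$. We find both sharp constants (Theorems 2 and 3).
3. If all root-$n$ fits are allowed, the sharp order for the band becomes $1/\sqrt{nd}$ (Theorem 4).

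The tools come from approximation theory. Eigenvalue bounds for widths go back at least to Ismagilov [8], and the eigenvalues behind $1/(d+1)$ are those of Anderson and Darling [9]. For Brownian motion itself, the orders $\sqrt{\log d/d}$ for linear approximation and $1/\sqrt d$ for best approximation are due to Maiorov and Wasilkowski [10] and Maiorov [11]. Our contributions are the reduction of the confounded, censored problem to that setting, the propensity models that attain the bounds, and the constant for bands, which we have not seen stated even for Brownian motion.

## Variance Bounds for the IPTW KM Curve

Subjects are independent and identically distributed. Let $W$ be all baseline information, $X$ the treatment indicator, and $e=\Pr(X=1\mid W)$, assumed bounded away from 0 and 1. The potential failure times $T^{(0)},T^{(1)}$ have continuous survival functions $S^{(0)},S^{(1)}$ and are independent of $X$ given $W$. The censoring time $C$ is independent of $(W,T^{(0)},T^{(1)})$ given $X$. Put $T^*=T^{(X)}$. We observe $W$, $X$, $T=\min(T^*,C)$ and $\delta=1\{T^*\le C\}$.

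The target is $\Delta(t)=S^{(1)}(t)-S^{(0)}(t)$ on $[0,\tau]$, where $\Pr(T^*\le\tau)>0$ and $\Pr(T\ge\tau,X=k)>0$ for $k=0,1$. It is estimated by the difference $\hat\Delta(t)$ of two IPTW KM estimators.

A *$d$-covariate model* is a vector $Z$ consisting of the constant 1 and at most $d$ bounded functions of $W$, all linearly independent, such that $\operatorname{logit}e=\gamma_0^TZ$ for some $\gamma_0$. The functions may be chosen with full knowledge of the true distribution. Limits in $n$ are always taken with $d$ fixed. Table 1 collects further notation.

*Table 1. Notation*

| Notation | Definition |
|---|---|
| $v$ | $e(1-e)$ |
| $w$ | $X/e+(1-X)/(1-e)$ |
| $\omega$ | $(2X-1)w=(X-e)/v$ |
| $G_k(s)$, $\Lambda_k(s)$ | $\Pr(C\ge s\mid X=k)$, $-\log S^{(k)}(s)$ |
| $N(s)$ | $1\{T\le s,\delta=1\}$ |
| $\varphi_{k,t}$ | $-1\{X=k\}S^{(k)}(t)\int_0^t\frac{dN(s)-1\{T\ge s\}d\Lambda_k(s)}{S^{(k)}(s)G_k(s)}$ |
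| $f_t$ | $w(\varphi_{1,t}-\varphi_{0,t})$ |
| $b(t)$ | $\mathrm E[(X-e)Zf_t]$ |
| $A$ | $\mathrm E[w^2 1\{T^*\le\tau\}]$ |
| $H(t)$ | $\mathrm E[w^2 1\{T^*\le t\}]/A$ |
| $\mathbb P_n$ | sample mean |

A *root-$n$ fit* is any estimator with $\hat\gamma-\gamma_0=O_p(n^{-1/2})$. For such a fit, the expansion of ZSY holds uniformly on $[0,\tau]$ (Lemma 1 in the Appendix):

$$\hat\Delta(t)-\Delta(t)=\mathbb P_nf_t-b(t)^T(\hat\gamma-\gamma_0)+o_p(n^{-1/2}).\tag{1}$$

The fit is *asymptotically linear* if $\hat\gamma-\gamma_0=\mathbb P_n\zeta+o_p(n^{-1/2})$ for a square-integrable $\zeta$ with mean zero, which may depend on the outcome. Then $\sqrt n(\hat\Delta-\Delta)$ converges to a Gaussian process $Y$ with variance

$$\sigma^2(t)=\operatorname{Var}\psi_t,\qquad \psi_t=f_t-b(t)^T\zeta .$$

For maximum likelihood (ML), $\sigma^2(t)$ is the quantity that ZSY estimate. With the true weights the variance is $\sigma_0^2(t)=\operatorname{Var}f_t$.

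Let $q_t=\mathrm E[(X-e)f_t\mid W]/v$, $\psi_{*,t}=f_t-(X-e)q_t$ and $\sigma_*^2(t)=\operatorname{Var}\psi_{*,t}$. Under ML, $\psi_t$ is the residual of $f_t$ after projection on the scores $(X-e)Z$. Hence $\sigma^2(t)\ge\sigma_*^2(t)$, with equality at a given $t$ if $q_t$ is a covariate.

We call a study *fully prognostic* if $T^{(0)}=T^{(1)}$ is a function of $W$ and there is no censoring on $[0,\tau]$. Confounding is allowed. In such a study $\psi_{*,t}=0$, so the variance at any one time can be made zero.

Our first result shows how little of this carries over to the curve. For $0\le a\le1$, consider the symmetric kernel on $(0,1)$ given by

$$\kappa_a(s,s')=\left\{\frac{s(1-as')}{s'(1-as)}\right\}^{1/2},\qquad s\le s'.$$

Let $\ell_d(a)$ be the sum of all but its $d$ largest eigenvalues.

**Theorem 1.** *Suppose $T^{(0)}$ and $T^{(1)}$ have the same distribution given $W$. Write $S$ for their survival function, $F=1-S$ and $a=F(\tau)$. The whole curve, $a=1$, is allowed if $\Pr(T\ge t,X=k)>0$ for all $t<\tau$ and $k=0,1$.*

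*(a) For every $d$-covariate model and asymptotically linear fit,*

$$\frac1a\int_0^\tau\frac{\sigma^2(t)}{4F(t)S(t)}\,dF(t)\ \ge\ \ell_d(a).\tag{2}$$

*(b) If $e$ is constant and the fit is ML, (2) also holds with $\sigma_0^2(t)$ as the denominator.*

*(c) In a fully prognostic study with $e=1/2$, some $d$-covariate model fitted by ML gives equality in (a) and (b).*

*(d) If $z_j$ is the $j$th positive zero of the Bessel function $J_0$, then*

$$\ell_d(1)=\frac1{d+1},\qquad \ell_d(a)\ge\ell_d(0)=\sum_{j>d}\frac4{z_j^2}>\frac4{\pi^2(d+1)}.$$

The denominator in (2) is the asymptotic variance in an unadjusted, uncensored 1:1 trial. The next result allows any treatment effect. The study enters through $A$, which increases with the frequency of events and the size of the weights.

**Theorem 2.** *(a) For every study, $d$-covariate model and asymptotically linear fit,*

$$\sup_{t\le\tau}\sigma^2(t)\ge\int_0^\tau\sigma^2\,dH\ge\frac{A}{\pi^2(d+3)}.$$

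*(b) For every study and $d\ge7$, there is a $d$-covariate model whose ML fit satisfies*

$$\sigma^2(t)\le\sigma_*^2(t)+\frac{A}{\pi^2(d-6)}\qquad\text{for all }t\le\tau .$$

In a fully prognostic study, the best possible value of $\sup_t\sigma^2(t)$ is therefore asymptotic to $A/(\pi^2d)$. In any other study, the theorem and the inequality $\sigma^2\ge\sigma_*^2$ determine the best value under ML within a factor $2+o(1)$.

## Bounds for Simultaneous Confidence Bands

Fix $\alpha\in(0,1)$. A *valid band of half-width $c$* is a band $\hat\Delta(t)\pm\hat c(t)/\sqrt n$ with two properties. First, $\hat c$ converges uniformly in probability to a bounded, measurable, deterministic function $c$. Second, its probability of covering $\Delta$ on all of $[0,\tau]$ has lower limit at least $1-\alpha$. The shape of $c$ is otherwise arbitrary. Put $\|c\|_H^2=\int_0^\tau c^2dH$. Below, $o(1)$ denotes a sequence that tends to zero with $d$ and depends only on $\alpha$.

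**Theorem 3.** *(a) For every study, $d$-covariate model and asymptotically linear fit, every valid band satisfies*

$$\|c\|_H\ge\{1-o(1)\}\,\frac1\pi\sqrt{\frac{2A\log d}{d}} .$$

*(b) For the model of Theorem 2(b), $Y=Y_*+R$, where $Y_*$ is the Gaussian limit of $\sqrt n\,\mathbb P_n\psi_{*,t}$ and $R$ is independent of $Y_*$. For each $\epsilon>0$, uniformly over studies,*

$$\Pr\left\{\sup_{t\le\tau}|R(t)|<\frac{1+\epsilon}{\pi}\sqrt{\frac{2A\log d}{d}}\right\}\to1\qquad(d\to\infty).$$

*In particular, the constant in (a) is attained in every fully prognostic study.*

Surprisingly, the logarithm is a cost of asymptotically linear fitting.

**Theorem 4.** *(a) For every study, $d$-covariate model and root-$n$ fit, every valid band satisfies $\|c\|_H\ge\{1-o(1)\}\pi^{-1}\sqrt{A/d}$.*

*(b) In every fully prognostic study and for every $d\ge6$, there are a $d$-covariate model and a root-$n$ fit, computed from $(X_i,W_i)$ alone, with a valid band of constant half-width $C_\alpha\sqrt{A/d}$. Here $C_\alpha$ depends only on $\alpha$.*

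The fit in (b) minimizes a weighted Kolmogorov–Smirnov imbalance near the ML estimate.

Part (a) of each theorem uses the fitted model only through the rank of the correction in (1). If $\gamma$ is fitted separately for the two arms, as in calibrated estimation, these parts hold with $d$ replaced by $2d+1$. They do not restrict augmented estimators that use a different outcome regression at each time.

## Numerical Illustration

Table 2 gives the floors of Theorem 1.

*Table 2. Smallest possible average variance ratio*

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Whole curve, $\ell_d(1)$ | 0.500 | 0.333 | 0.250 | 0.200 | 0.167 |
| Rare events, $\ell_d(0)$ | 0.308 | 0.177 | 0.124 | 0.095 | 0.077 |

Consider a fully prognostic 1:1 trial with one covariate, and write $u=F(t)$. Adjusting for the indicator of surviving past the median gives $\sigma^2/\sigma_0^2=|1-2u|/\max(u,1-u)$. This ratio vanishes at the median but averages $2-2\log2\approx0.61$. Adjusting for $F(T^*)$ gives $1-3u(1-u)$, which has the optimal average of $1/2$.

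The proof of (2) needs only square integrability of $w$, $Z$ and $\zeta$. It therefore covers the Gaussian simulation design of ZSY, which has $d=3$ and no treatment effect. There the whole-curve average in (2) is at least $1/4$, however strong the predictors are.

The lower bounds are most informative when the covariates are strongly prognostic. Otherwise $\sigma_*^2$ is the binding constraint for ML, and Theorem 2(b) says how many covariates suffice to approach it. The attaining models depend on the true distribution, so they establish what is possible and are not procedures for data analysis.

## Appendix

Write $\chi_u$ for the indicator of $[0,u]$ in $L^2[0,1]$, and $P_V$ for orthogonal projection onto $V$. Let $\xi$ be the isonormal Gaussian process on $L^2(P)$, so that we may take $Y(t)=\xi(\psi_t)$. We use three standard facts.

**(F1)** Let $x_s$ be Hilbert space vectors with $\int_0^1\|x_s\|^2ds<\infty$. The minimum of $\int_0^1\operatorname{dist}^2(x_s,V)ds$ over $\dim V\le m$ is the sum of all but the $m$ largest eigenvalues of the kernel $\langle x_s,x_{s'}\rangle$. It is attained by the leading eigenvectors of $\int x_s\otimes x_s\,ds$. The Brownian bridge has eigenvalues $(\pi j)^{-2}$, so if $V\subset L^2[0,1]$ contains the constants and $\dim V\le m$, then

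$$\int_0^1\operatorname{dist}^2(\chi_u,V)\,du\ge\sum_{j\ge m}\frac1{\pi^2j^2}\ge\frac1{\pi^2m}.\tag{3}$$

**(F2)** (Anderson [12].) If $Y_1,Y_2$ are independent centered Gaussian elements and $\mathcal K$ is closed, convex and symmetric, then $\Pr(Y_1+Y_2\in\mathcal K)\le\Pr(Y_1\in\mathcal K)$.

**(F3)** (Slepian [13].) For jointly Gaussian standard normal variables $g_i$, the probability $\Pr(\max_ig_i\le x)$ does not decrease when the correlations increase.

**Lemma 1.** *Expansion (1) holds uniformly in $t\le\tau$ and over $|\hat\gamma-\gamma_0|\le\rho/\sqrt n$, for each fixed $\rho$.*

*Proof.* The pointwise statement is Lemma 1 of ZSY. For $\gamma$ near $\gamma_0$ and $s\le\tau$, consider the functions $w(\gamma)1\{X=k\}N(s)$ and $w(\gamma)1\{X=k,T\ge s\}$. They form a Donsker class, being products of a bounded Lipschitz parametric class and a VC class of indicators. Also $\partial w/\partial\gamma=-w(X-e)Z$ at $\gamma_0$.

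For either indicator $I_s$, asymptotic equicontinuity and a Taylor expansion of the mean give, uniformly,

$$\mathbb P_n\{w(\hat\gamma)I_s\}=\mathbb P_n(wI_s)-\mathrm E[wI_s(X-e)Z]^T(\hat\gamma-\gamma_0)+o_p(n^{-1/2}).$$

The limiting risk function $S^{(k)}G_k$ is bounded away from zero on $[0,\tau]$. The product-limit map is therefore Hadamard differentiable [14, Chapter 20]. Its derivative sends the pair of functions $s\mapsto wI_s$ to $w\varphi_{k,t}$, and sends their expectations to zero. The functional delta method gives (1). ∎

Under the probability measure $w^21\{T^*\le\tau\}\,dP/A$, the variable $H(T^*)$ is uniform. Hence

$$Jh=A^{-1/2}\,\omega\,1\{T^*\le\tau\}\,h(H(T^*))$$

defines an isometry from $L^2[0,1]$ into $L^2(P)$. Write $J^*$ for its adjoint.

**Lemma 2.** *For $t\le\tau$,*

$$\begin{aligned}\mathrm E[f_t\mid W,X,T^*]&=\omega\,[1\{T^*>t\}-S^{(X)}(t)]\\&=-\sqrt A\,J\chi_{H(t)}+\{1-S^{(0)}(t)\}\,\omega-\Delta(t)\,wX.\end{aligned}\tag{4}$$

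*For an asymptotically linear fit, there is a space $V$, containing the constants and of dimension at most $d+3$, such that $J^*\psi_t+\sqrt A\,\chi_{H(t)}\in V$ for all $t\le\tau$.*

*Proof.* Averaging over $C$ cancels $G_k$ in $\varphi_{k,t}$. On $\{X=k\}$ this leaves

$$S^{(k)}(t)\left[\frac1{S^{(k)}(t\wedge T^*)}-1-\frac{1\{T^*\le t\}}{S^{(k)}(T^*)}\right]=1\{T^*>t\}-S^{(k)}(t).$$

Since $\omega1\{T^*\le t\}=\sqrt A\,J\chi_{H(t)}$ almost surely, (4) follows.

Each $Jh$ is a function of $(W,X,T^*)$, so $J^*f_t$ can be computed from (4). We have $J^*J=I$ and $J^*\omega=\sqrt A$. Take $V$ to be the span of $1$, $J^*(wX)$ and the $d+1$ components of $J^*\zeta$. ∎

**Proof of Theorem 1.** (a) Here $X$ is independent of $T^*$ given $W$, and $U=F(T^*)$ is uniform. Since $\mathrm E[(X-e)\omega\mid W,T^*]=1$, the first line of (4) gives

$$\mathrm E[(X-e)h(U)f_t]=\langle h,\,u-\chi_u\rangle,\qquad u=F(t).\tag{5}$$

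Taking $h=1$ shows that the intercept component of $b(t)$ vanishes.

Let $\bar v$ be any constant with $v\le\bar v$. The map $Dh=\bar v^{-1/2}(X-e)h(U)$ is a contraction from $L^2[0,1]$ to $L^2(P)$, and (5) says that $D^*f_t=\bar v^{-1/2}(u-\chi_u)$. Let $V_0$ be the span of the non-intercept components of $D^*\zeta$, so that $\dim V_0\le d$. Then

$$\sigma^2(t)\ge\|D^*\psi_t\|^2\ge\bar v^{-1}\operatorname{dist}^2(\chi_u-u,V_0).$$

The unit vectors $x_s=(\chi_{as}-as)/\sqrt{as(1-as)}$ have inner products $\kappa_a(s,s')$. By (F1),

$$\frac1a\int_0^\tau\frac{\bar v\,\sigma^2}{FS}\,dF\ge\ell_d(a).\tag{6}$$

Take $\bar v=1/4$.

(b) Under ML, $\sigma_0^2-\sigma^2=b^T\mathrm E[vZZ^T]^{-1}b$. By (4), this difference is unchanged if censoring is removed. By (4) and Jensen's inequality, $\sigma_0^2\ge FS/v$, with equality when there is no censoring. Thus censoring can only increase $\sigma^2/\sigma_0^2$. Apply (6) to the uncensored study with $\bar v=v$.

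(c) Let $h_1,\dots,h_d$ be leading unit eigenvectors of $\int x_s\otimes x_s\,ds$, with eigenvalues $\lambda_j>0$. They have mean zero. They are bounded because $\lambda_j|h_j|\le\int_0^1\{as(1-as)\}^{-1/2}ds$.

Use the covariates $h_j(U)$, which are functions of $W$. Here $f_t=\omega\{u-\chi_u(U)\}$, $\omega^2=4$ and $X-e=\omega/4$. Consequently $\sigma_0^2=4FS$ and $\sigma^2(t)=4\operatorname{dist}^2(\chi_u-u,\operatorname{span}\{h_j\})$. Now (F1) gives equality.

(d) The kernel $\kappa_1$ has eigenvalues $1/\{j(j+1)\}$, $j\ge1$ [9]. Their tail sum is $1/(d+1)$.

For $\kappa_0$, write an eigenfunction as $y(s)/\sqrt s$. Then $\lambda y''=-y/s$ with $y(0)=y'(1)=0$. The solution has $y'(s)\propto J_0(2\sqrt{s/\lambda})$, so the eigenvalues are $4/z_j^2$. The final inequality follows from $z_j<j\pi$.

To compare $\kappa_a$ with $\kappa_0$, let $\Theta$ be standard Cauchy and $p(s)=-\tfrac12\log(1-as)$. Then

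$$\kappa_a(s,s')=\kappa_0(s,s')\,\mathrm E\exp[i\Theta\{p(s)-p(s')\}].$$

Thus $\kappa_a$ is an average of unitary conjugates of $\kappa_0$. The sum of the $d$ largest eigenvalues is convex and unitarily invariant, and both kernels have trace 1. Hence $\ell_d(a)\ge\ell_d(0)$. ∎

**Proof of Theorem 2.** (a) By Lemma 2, $\sigma^2(t)\ge\|J^*\psi_t\|^2\ge A\operatorname{dist}^2(\chi_{H(t)},V)$. Integrate with respect to $H$ and use (3).

(b) Let $\Pi_*$ be the projection onto all square-integrable variables of the form $(X-e)q(W)$. Then $\Pi_*Jh=(X-e)Lh$, where $Lh=\mathrm E[(X-e)Jh\mid W]/v$ is bounded whenever $h$ is. Also $\Pi_*\omega=(X-e)/v$ and $\Pi_*(wX)=(X-e)/e$.

Put $k=\lfloor(d-5)/2\rfloor$. Let $V_1\subset L^2[0,1]$ be spanned by $1$, $s$, and $\cos2\pi js$, $\sin2\pi js$ for $1\le j\le k$. Use the $2k+5$ covariates

$$\operatorname{logit}e,\qquad 1/v,\qquad 1/e,\qquad Lh\ \text{ for $h$ in this basis of }V_1,$$

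discarding redundant ones. Let $\Pi_Z$ be the projection onto the scores of this model. By (4),

$$\psi_t-\psi_{*,t}=(I-\Pi_Z)\Pi_*f_t=-\sqrt A\,K\chi_{H(t)},\qquad K=(I-\Pi_Z)\Pi_*J.\tag{7}$$

The operator $K$ is a contraction that vanishes on $V_1$. Its range is orthogonal to every $\psi_{*,t}$. In $L^2[0,1]$ we have the sawtooth expansion

$$\chi_u(s)+s-u-\tfrac12=-\sum_{j\ge1}\frac{\sin2\pi j(s-u)}{\pi j}.$$

The first $k$ terms lie in $V_1$. Therefore, for every $u$,

$$\|K\chi_u\|^2\le\sum_{j>k}\frac1{2\pi^2j^2}\le\frac1{2\pi^2k}\le\frac1{\pi^2(d-6)}.\tag{8}$$

Since $\sigma^2(t)=\sigma_*^2(t)+A\|K\chi_{H(t)}\|^2$, the result follows. ∎

**Proof of Theorem 3.** (a) Fix $\eta\in(0,1/2)$ and split $[0,1]$ into $M=\lceil\eta d\rceil$ equal cells. Enlarge the space $V$ of Lemma 2 by the cell indicators. This gives a space $V'$ of dimension at most $d+2+M$. Put $y_u=(I-P_{V'})\chi_u$ and $r(u)=\|y_u\|^2$.

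By Lemma 2, the projection of $\psi_t$ onto $J(V'^\perp)$ is $-\sqrt A\,Jy_{H(t)}$. So for any finite set of times $t_i$, validity of the band, the portmanteau theorem and (F2) give

$$1-\alpha\le\Pr\{\sqrt A\,|\xi(Jy_{H(t_i)})|\le c(t_i)\text{ for all }i\}.\tag{9}$$

If $u$ lies in the cell with left endpoint $u_0$, then $y_u=(I-P_{V'})1_{[u_0,u]}$. These indicators have squared norm at most $1/M$, and those from different cells are orthogonal. Hence $r\le1/M$, and the Gram matrix of vectors $y_u$ from different cells has operator norm at most $1/M$.

Define

$$\Gamma=\{t\le\tau:\ r(H(t))\ge\eta/d,\ \ c(t)^2\le2(1-\eta)^2A\,r(H(t))\log d\}.$$

We show that $\int_\Gamma dH<\eta^2$ for large $d$. Suppose not. Then $\Gamma$ contains at least $\eta^2M\ge\eta^3d$ points whose images under $H$ lie in different cells. The correlation matrix of the corresponding variables $\xi(Jy_{H(t_i)})$ has operator norm at most $d/(\eta M)\le\eta^{-2}$. Each row has sum of squares at most $\eta^{-4}$, so it has at most $\eta^{-6}$ entries of size $\eta$ or more. A greedy choice retains at least $\eta^9d$ points with pairwise correlations below $\eta$.

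Apply (9) and (F3) to these points. With $g_0,g_1,\dots$ independent standard normal,

$$1-\alpha\le\Pr\Big\{\sqrt\eta\,g_0+\sqrt{1-\eta}\max_{1\le i\le\eta^9d}g_i\le(1-\eta)\sqrt{2\log d}\Big\}.$$

The right side tends to zero because $\sqrt{1-\eta}>1-\eta$. This is a contradiction once $d$ exceeds a threshold depending only on $\eta$ and $\alpha$.

For such $d$, the set $\Gamma$ contributes at most $\eta^2/M\le\eta/d$ to $\int r(H)\,dH$. The set where $r(H)<\eta/d$ also contributes at most $\eta/d$. By (3),

$$\|c\|_H^2\ge2(1-\eta)^2A\log d\left\{\frac1{\pi^2(d+2+M)}-\frac{2\eta}{d}\right\}.$$

Let $d\to\infty$ and then $\eta\to0$.

(b) By (7), we may take $Y_*(t)=\xi(\psi_{*,t})$ and $R(t)=-\sqrt A\,\tilde R(H(t))$, where $\tilde R(u)=\xi(K\chi_u)$. Orthogonality gives independence.

Put $m=\lceil d\log d\rceil$ and $x_d=\pi^{-1}\sqrt{2\log d/d}$. By (8) and a union bound,

$$\Pr\Big\{\max_{0\le i\le m}|\tilde R(i/m)|\ge(1+\tfrac\epsilon2)x_d\Big\}\le(m+1)\,d^{-(1+\epsilon/2)^2(d-6)/d}\to0.$$

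Since $K$ is a contraction, Brownian motion is distributed as $\tilde R$ plus an independent centered Gaussian process. By (F2) and the reflection principle,

$$\Pr\Big\{\max_{0\le i<m}\ \sup_{0\le s\le1/m}|\tilde R(i/m+s)-\tilde R(i/m)|>\tfrac\epsilon2x_d\Big\}\le2m\exp(-m\epsilon^2x_d^2/8)\to0.$$

Neither bound depends on the study. In a fully prognostic study $Y_*=0$, so the constant half-width $(1+\epsilon)\sqrt A\,x_d$ is valid for large $d$. ∎

The next lemma is a version of Maiorov's upper bound [11]. We include the usual discretization proof because we need a space of this particular form. Below, $C_0,C_1,\dots$ are absolute constants.

**Lemma 3.** *Let $\beta$ be a Brownian bridge and $m$ a power of 2. There is a space $\mathcal B$ of continuous piecewise linear functions vanishing at 0 and 1, with $\dim\mathcal B\le3m$ and $\mathrm E\operatorname{dist}_\infty(\beta,\mathcal B)\le C_1/\sqrt m$.*

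*Proof.* Let $1\le k\le N$ and $\theta=1+\log(N/k)$. The Kashin–Garnaev–Gluskin theorem [15] gives a subspace $E\subset\mathbb R^N$ of dimension at most $k$ such that $\|x\|_2\le C_0\sqrt{\theta/k}\,\|x\|_1$ for all $x\in E^\perp$.

Let $g$ be standard normal in $\mathbb R^N$. By duality, for any $s>0$,

$$\operatorname{dist}_\infty(g,E)=\sup_{x\in E^\perp,\ \|x\|_1\le1}\langle g,x\rangle\le s+C_0\sqrt{\theta/k}\,\Big\{\sum_i(|g_i|-s)_+^2\Big\}^{1/2}.$$

Since $\mathrm E(|g_i|-s)_+^2\le\exp(-s^2/2)$, the choice $s=\sqrt{2\theta}$ gives $\mathrm E\operatorname{dist}_\infty(g,E)\le(\sqrt2+C_0)\sqrt\theta$.

In the Lévy–Ciesielski expansion of $\beta$, level $l$ consists of $2^l$ nonoverlapping tents of height $2^{-l/2-1}$ with independent standard normal coefficients. Write $m=2^{l_0}$ and build $\mathcal B$ as follows.

- Include all tents of the levels below $l_0$.
- At level $l_0+i$ with $0\le i\le l_0$, include the combinations whose coefficients lie in the space $E$ for $N=m2^i$ and $k=m2^{-i}$.
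- At level $l_0+i$ with $i>l_0$, include nothing. Here $N=m2^i\le4^i$, and $\mathrm E\|g\|_\infty\le\sqrt{2\log(2N)}$.

The dimension is at most $3m$. The expected error is at most $C_2\sum_{i\ge0}(m2^i)^{-1/2}\sqrt{1+i}$. ∎

**Proof of Theorem 4.** Let $Y_0(t)=\xi(f_t)$, and let $\beta(u)=\xi(J(\chi_u-u))$, which is a Brownian bridge.

(a) Let $B\subset L^2(dH)$ be spanned by $\Delta$ and the components of $b$, so that $\dim B\le d+2$. By (1), validity of the band implies

$$1-\alpha\le\Pr\{\operatorname{dist}_H(Y_0,B)\le\|c\|_H\}.$$

Project $f_t$ onto $\{Jh:\int h=0\}$. By (4), the corresponding component of $Y_0$ is $-\sqrt A\,\beta\circ H$ plus a random multiple of $\Delta$. It is independent of the rest of $Y_0$. By (F2), the last display remains true with $\sqrt A\,\beta\circ H$ in place of $Y_0$.

By eigenvalue interlacing, $\operatorname{dist}_H^2(\beta\circ H,B)$ is stochastically at least $\sum_{j\ge d+3}g_j^2/(\pi j)^2$. This sum has mean at least $1/\{\pi^2(d+3)\}$ and variance $O(d^{-3})$. Chebyshev's inequality gives the claim.

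(b) Let $m$ be the largest power of 2 with $3m+3\le d$, and take $\mathcal B$ from Lemma 3. Use the covariates

$$\operatorname{logit}e,\qquad 1/v,\qquad 1\{T^*\le\tau\}\,h(H(T^*))/v,$$

where $h$ is 1 or the derivative of a basis element of $\mathcal B$, discarding redundant ones. These are bounded functions of $W$. The scores include $\omega$ and $\sqrt A\,Jh$ for each such $h$.

There is no censoring and $\Delta=0$, so (4) gives

$$f_t=-\sqrt A\,J\{\chi_{H(t)}-H(t)\}+f'_t,\qquad f'_t\in\operatorname{span}\{\omega,J1\}.$$

This span is orthogonal to $Jh$ whenever $\int h=0$. For such $h$ we therefore have $\mathrm E[f_t\,Jh]=-\sqrt A\int_0^{H(t)}h$. Hence the span $B_0$ of the components of $b$ contains $\mathcal B\circ H$.

The space $B_0$ also contains the path $t\mapsto\xi(f'_t)$. Indeed, this path equals $\sum_i\xi(\varepsilon_i)\mathrm E[\varepsilon_if_t]$ for an orthonormal basis $\varepsilon_i$ of $\operatorname{span}\{\omega,J1\}$, and each $\varepsilon_i$ is a linear combination of scores. By Lemma 3,

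$$\mathrm E\operatorname{dist}_\infty(Y_0,B_0)\le C_1\sqrt{A/m}\le C_3\sqrt{A/d}.$$

In this study $\sup_{t\le\tau}|\hat\Delta(t)|$ is the weighted Kolmogorov–Smirnov distance on $[0,\tau]$ between the two arms for the baseline variable $T^*$. It is a function of $\gamma$ and the pairs $(X_i,W_i)$. Let $\hat\gamma$ minimize it over $|\gamma-\hat\gamma_{\rm ML}|\le\rho/\sqrt n$. This is a root-$n$ fit. By Lemma 1 and the continuous mapping theorem,

$$\sqrt n\sup_{t\le\tau}|\hat\Delta(t)-\Delta(t)|\ \xrightarrow{d}\ \min_{|z|\le\rho}\|Y_{\rm ML}-b^Tz\|_\infty ,$$

where $Y_{\rm ML}$ is the limit process under ML.

Since $Y_{\rm ML}-Y_0\in B_0$, the right side decreases to $\operatorname{dist}_\infty(Y_0,B_0)$ as $\rho\to\infty$. By dominated convergence, we can fix $\rho$ so that its mean is at most $2C_3\sqrt{A/d}$. Markov's inequality then gives the result with $C_\alpha=2C_3/\alpha$. ∎
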